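# On the limits of scenario certificates for sets of equilibria in monotone quadratic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the size $s$ of a smallest support subsample can certify about the set of variational equilibria of a monotone quadratic game with $K$ sampled polyhedral constraints, when the equilibrium sets need not be nested. The answer depends on an integer $\iota$ computed from the matrix of the game. If $\iota\le1$, the probabilities that a new sample removes an equilibrium, or enlarges the set, both admit certificates of order $(s+\ln(2/\beta))/K$ at confidence $1-\beta$, the second with a dimension-dependent constant. If $\iota\ge2$ and there are at least five decision variables, both statements fail for suitable linear costs and local constraints. For fixed $s\ge1$ and small $\beta$, the best certificate for removal is then $(1+o(1))s\ln K/K$, as given by the formula of Fabiani, Margellos and Goulart. The best certificate for enlargement at $s=1$ is of order $\min\{1,1/(\beta K)\}$. The lower bounds use degenerate, finitely supported distributions that depend on $K$, with no limit on the number of inequalities per sample.

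## I. Introduction

When selfish agents share uncertain resources, one can impose $K$ observed realizations of the shared constraints and compute a variational generalized Nash equilibrium (v-GNE) of the resulting game. If the equilibrium is unique, the scenario approach bounds the probability that it is infeasible for a new realization [4]. A monotone game may, however, have a continuum of equilibria, which calls for guarantees on a whole set.

Guarantees for the feasible set appear in [5]. For the set of v-GNE, Fabiani, Margellos and Goulart [1], [2] derived one from the theory in [3]. If $s<K$ samples reproduce that set, then with confidence $1-\beta$ a new sample removes some equilibrium with probability at most $\varepsilon(s)$, where

$$\binom Ks(1-\varepsilon(s))^{K-s}=\beta_s,\qquad \sum_s\beta_s\le\beta. \tag{1}$$

For fixed $s\ge1$ and $\beta_s$, this is of order $\ln K/K$. Their assumptions are designed to make the equilibrium sets *nested*, so that samples never create equilibria.

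For nested sets, the logarithm can now be removed by the theory of stable compression and consistent decision rules [6]–[9], with sharp constants in [10]. That theory requires that adding samples satisfied by the current decision leave it unchanged. Monotone games lack this property, since a constraint satisfied by every equilibrium can create new ones. The logarithm is known to be necessary for some purpose-built unstable rules [11], but this does not settle the matter for the rule imposed by a given game.

We determine for which game matrices (1) can be improved once nestedness is dropped. The contributions are as follows.

- We associate with the matrix of the game an index $\iota$, computable from three ranks (§II).
- For every matrix with $\iota\ge2$ and dimension $n\ge5$, we construct a game for which (1) is optimal to first order at fixed $s\ge1$ and $\beta<1/\sqrt{8s}$. A logarithm is already necessary with $3\log_2K$ inequalities per sample (§III).
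- In the same game, certifying that the equilibrium set will not grow requires a sample size proportional to $1/\beta$ instead of $\ln(1/\beta)$, even if one sample reproduces the set. This order is optimal (§III).
- For $\iota\le1$, we prove that neither effect occurs, without any feasibility or non-degeneracy assumption. This covers any number of scalar agents coupled through their average (§IV).

A three-agent aggregative game with $\iota=2$ is given in §V. All lower bounds are worst-case over the distribution and the number of inequalities per sample, and use non-nested instances.

*Notation.* We write $[\nu]=\{1,\dots,\nu\}$. The normal cone of a convex set $\mathcal Y$ at $x$ is $\mathcal N_{\mathcal Y}(x)$, and $\operatorname{cone}\mathcal Y=\{\tau y\mid\tau\ge0,\ y\in\mathcal Y\}$. All events are assumed measurable.

## II. Setup and problem statement

### A. The game

As in [1], agent $i\in[N]$ chooses $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$ to minimize

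$$J_i=\tfrac12x_i^\top Q_ix_i+\Big(\tfrac1N\sum_{j\ne i}C_{i,j}x_j+q_i\Big)^\top x_i .$$

Let $n=\sum_in_i$ and $\mathcal X=\prod_i\mathcal X_i$. The game mapping is $F(x)=Mx+q$, where $M$ has diagonal blocks $Q_i\succ0$ and off-diagonal blocks $C_{i,j}/N$.

**Standing Assumption.** Each $\mathcal X_i$ is a nonempty polytope, and $M+M^\top\succeq0$.

An *uncertainty model* consists of a probability space $(\Delta,\mathbb P)$ and polyhedra $\mathcal X_\delta=\{x\mid A(\delta)x\le b(\delta)\}$, $\delta\in\Delta$, each given by $m$ inequalities, called rows. The number $m$ is part of the model.

### B. Scenario equilibria and their risks

Let $\delta^{(k)}$, $k\in\mathcal K=[K]$, be i.i.d. samples. For a collection $S$ of samples, identified with their indices, put

$$\mathcal X_S=\mathcal X\cap\bigcap_{k\in S}\mathcal X_{\delta^{(k)}},\qquad \Omega(S)=\{x\in\mathcal X_S\mid -F(x)\in\mathcal N_{\mathcal X_S}(x)\}.$$

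The set of v-GNE $\Omega(S)$ is empty only if $\mathcal X_S$ is [12, Cor. 2.2.5]. We write $\Omega_K=\Omega(\mathcal K)$ and $\Omega_0=\Omega(\emptyset)$, and $S+\delta$ denotes $S$ with one more sample. From the definition,

$$T\subseteq S\ \Longrightarrow\ \Omega(T)\cap\mathcal X_S\subseteq\Omega(S). \tag{2}$$

A *support subsample* is a set $T\subseteq\mathcal K$ with $\Omega(T)=\Omega_K$. Let $s_K$ be the size of a smallest one.

**Definition 1.** The *violation* and *enlargement probabilities* are

$$V_K=\mathbb P\{\delta\mid\Omega_K\not\subseteq\mathcal X_\delta\},\qquad E_K=\mathbb P\{\delta\mid\Omega_K\subsetneq\Omega(\mathcal K+\delta)\}.$$

For a given game, $\varepsilon(\cdot)$ is a *$\beta$-certificate* for $V_K$ if $\mathbb P^K\{V_K>\varepsilon(s_K)\}\le\beta$ under every uncertainty model. The same terminology applies to $E_K$.

By (2), $V_K$ is the probability that some equilibrium is lost, and $V_K+E_K$ is the probability that the equilibrium set changes. In the nested case, where $\Omega(S)=\Omega_0\cap\mathcal X_S$ for all $S$, we have $E_K=0$, and $V_K$ is the quantity in [1, Def. 2].

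### C. The creation index

Call a subspace $\mathcal W$ *isotropic* if $v^\top Mw=0$ for all $v,w\in\mathcal W$.

**Definition 2.** The *creation index* of $M$ is $\iota=\max\{\dim M\mathcal W\mid\mathcal W\text{ isotropic}\}$.

By monotonicity, $w^\top Mw=0$ exactly when $w\in\mathcal L:=\ker(M+M^\top)$. Hence $\mathcal L$ contains $\ker M$ and all isotropic subspaces. On $\mathcal L$ the form $v^\top Mw$ is alternating, of rank $\rho$ say, and its radical contains $\ker M$. Maximal isotropic subspaces contain the radical and have dimension $\dim\mathcal L-\rho/2$. Therefore

$$\iota=\kappa-\rho/2,\qquad \kappa:=\dim M\mathcal L=\operatorname{rank}M-\operatorname{rank}(M+M^\top)\ge\rho. \tag{3}$$

In particular, $\iota=0$ exactly when $\kappa=0$, that is, when $F$ is paramonotone [13].

Part (i) below is a form of the classical description of the solutions of a monotone affine variational inequality [12, §2.4].

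**Lemma 1.** Let $\bar x\in\Omega(S)$ and $\mathcal H(\bar x)=\{x\in\bar x+\mathcal L\mid F(\bar x)^\top(x-\bar x)=0\}$. Then:

1. $\Omega(S)=\{x\in\mathcal X_S\cap\mathcal H(\bar x)\mid -F(x)\in\mathcal N_{\mathcal X_S}(\bar x)\}$, which is a polytope.
2. $\dim F(\Omega(S))\le\iota$ and $\dim F(\mathcal H(\bar x))\le2\iota$.
3. Each vector of $\mathcal N_{\mathcal X_S}(\bar x)$ lies in $\mathcal N_{\mathcal X_T}(\bar x)$ for some $T\subseteq S$ with $|T|\le n$.

*Proof.* (i) If $x\in\Omega(S)$, then
$$0\le F(\bar x)^\top(x-\bar x)\le F(x)^\top(x-\bar x)\le0,$$
so $x\in\mathcal H(\bar x)$. For any $x\in\mathcal H(\bar x)$ we have $F(x)^\top(x-\bar x)=0$, and so $F(x)^\top(y-x)=F(x)^\top(y-\bar x)$ for all $y$. This gives the formula.

(ii) Let $\mathcal W$ be spanned by the differences of points of $\Omega(S)$. Applying (i) with each $x\in\Omega(S)$ as base point gives $F(x)\perp\mathcal W$. Taking differences shows that $\mathcal W$ is isotropic, which proves the first bound. Moreover, $\dim F(\mathcal H(\bar x))\le\kappa\le2\iota$ by (3).

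(iii) Apply Carathéodory's theorem to the cone generated by the active rows. ∎

## III. Lower bounds for games of index at least two

We first give upper bounds valid for every game, and then construct games that match them.

### A. Bounds that need no nestedness

**Proposition 1.** For every uncertainty model, $0\le s\le K$ and $\epsilon\in(0,1)$,

$$\mathbb P^K\{s_K=s,\ V_K>\epsilon\}\le\binom Ks(1-\epsilon)^{K-s}, \tag{4}$$

$$\mathbb P^K\{s_K\le s,\ E_K>\epsilon\}\le\frac{s+n}{(K+1)\epsilon}. \tag{5}$$

*Proof.* Inequality (4) is the argument of [3], [11]. Fix $T$ of size $s$. If a fresh sample cuts $\Omega(T)$ with probability above $\epsilon$, then none of the other $K-s$ samples does so with probability at most $(1-\epsilon)^{K-s}$. Now sum over $T$.

For (5) we use a leave-one-out count. Draw $K+1$ samples, indexed by $S$. Let $\mathcal J$ contain those $j$ for which $S\setminus\{j\}$ has a support subsample of size at most $s$ and $\Omega(S\setminus\{j\})\subsetneq\Omega(S)$. By exchangeability,
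$$\mathbb E|\mathcal J|=(K+1)\,\mathbb E[E_K\mathbf 1\{s_K\le s\}].$$
By Markov's inequality, it suffices to show $|\mathcal J|\le s+n$.

Suppose $\mathcal J\neq\emptyset$. Choose $j\in\mathcal J$ with $\Omega(S\setminus\{j\})$ maximal under inclusion, and a support subsample $T$ of $S\setminus\{j\}$ with $|T|\le s$. Take $x\in\Omega(S)\setminus\Omega(T)$. By Lemma 1(iii), $x\in\Omega(T')$ for some $T'\subseteq S$ with $|T'|\le n$.

If some $i\in\mathcal J$ lay outside $T\cup T'$, then (2) would give $\Omega(T)\cup\{x\}\subseteq\Omega(S\setminus\{i\})$, contradicting maximality. Hence $\mathcal J\subseteq T\cup T'$. ∎

Thus (1) is a $\beta$-certificate for $V_K$ in every game. Unless stated otherwise, we take $\beta_s=\beta/((s+1)(s+2))$.

### B. Creating and deleting equilibria

For the rest of this section, let $\iota\ge2$ and $n\ge5$. Choose an isotropic plane $\mathcal U$ on which $M$ is injective. Then $M\mathcal U\subseteq\mathcal U^\perp$ and $\dim\mathcal U^\perp\ge3$. We may therefore fix a game with

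$$q\in\mathcal U^\perp\setminus M\mathcal U,\qquad 0\in\operatorname{int}\mathcal X. \tag{6}$$

Only the uncertainty model will vary from now on.

For $\nu\ge3$, take a regular polygon in $\mathcal U\cap\mathcal X$, centred at $0$, with consecutive vertices $v_1,w_1,\dots,v_\nu,w_\nu$. For $\mathcal A\subseteq[\nu]$, put

$$\mathcal Z_{\mathcal A}=\operatorname{conv}\big(\{v_1,\dots,v_\nu\}\cup\{w_j\mid j\in\mathcal A\}\big).$$

This is the base polygon $\mathcal Z_\emptyset$ with a triangular *spike* attached to its $j$-th edge for each $j\in\mathcal A$.

Let $g_j$ be the affine function on $\mathcal U$ that vanishes on that edge and has $g_j(0)=1$. It is negative at $w_j$ and nonnegative at all other vertices. Since $q\notin M\mathcal U$ and $M$ is injective on $\mathcal U$, there is $h_j\in\mathbb R^n$ with $h_j^\top F(u)=g_j(u)$ for all $u\in\mathcal U$.

Given any sets $\mathcal C_\delta,\mathcal D_\delta\subseteq[\nu]$, define $\mathcal X_\delta$ by

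$$\begin{aligned}
F(v_j)^\top x&\ge0, && j\in[\nu] &&\text{(base rows)},\\
F(w_j)^\top x&\ge0, && j\in\mathcal C_\delta &&\text{(creation rows)},\\
h_j^\top F(x)&\ge0, && j\in\mathcal D_\delta &&\text{(deletion rows)}.
\end{aligned} \tag{7}$$

Repeating rows if necessary, we may take $m=3\nu$. Finally, let

$$\Psi(\mathcal A)=\{x\in\mathcal X\cap\mathcal H(0)\mid F(x)\in\operatorname{cone}F(\mathcal Z_{\mathcal A})\},$$

where $\mathcal H(0)=\{x\in\mathcal L\mid q^\top x=0\}$.

The next lemma shows that the equilibrium set records exactly which spikes have been created and not deleted.

**Lemma 2.** Under (6) and (7), the following hold.

1. For $S\ne\emptyset$, $\Omega(S)=\Psi(\mathcal C\setminus\mathcal D)$, where $\mathcal C$ and $\mathcal D$ are the unions of the sets $\mathcal C_\delta$ and $\mathcal D_\delta$ over the samples in $S$.
2. $\Psi$ is increasing and injective, and never equals $\Omega_0$.
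3. $\Psi(\mathcal A)\subseteq\mathcal X_\delta$ if and only if $\mathcal A\cap\mathcal D_\delta=\emptyset$.

*Proof.* Suppose $x\in\mathcal H(0)$ and $F(x)\in\mathcal U^\perp$. Then $M^\top x=-Mx$, so for all $u\in\mathcal U$,

$$F(u)^\top x=-u^\top Mx=-u^\top(F(x)-q)=0. \tag{8}$$

Every base and creation row thus holds with equality at such an $x$. Note also that $\operatorname{cone}F(\mathcal Z_{\mathcal A})\subseteq\mathcal U^\perp$ for every $\mathcal A$.

(i) The origin is feasible, and only the base and creation rows are active there. Hence $-\mathcal N_{\mathcal X_S}(0)=\operatorname{cone}F(\mathcal Z_{\mathcal C})$. This cone contains $F(0)$, so $0\in\Omega(S)$.

By Lemma 1(i) and (8), $\Omega(S)$ consists of the points $x\in\mathcal X\cap\mathcal H(0)$ that satisfy the deletion rows and have $F(x)=\tau F(u)$ for some $\tau\ge0$ and $u\in\mathcal Z_{\mathcal C}$. The deletion rows read $\tau g_j(u)\ge0$ for $j\in\mathcal D$. They hold exactly when $\tau=0$ or $u\in\mathcal Z_{\mathcal C\setminus\mathcal D}$.

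(ii) Monotonicity is clear. We have $w_j\in\mathcal X\cap\mathcal H(0)$, and $F(w_j)=\tau F(u)$ with $u\in\mathcal U$ forces $\tau=1$ and $u=w_j$. Hence $w_j\in\Psi(\mathcal A)$ exactly when $j\in\mathcal A$, which gives injectivity. Moreover, $0\in\Psi(\mathcal A)$, whereas $0\notin\Omega_0$ because $0\in\operatorname{int}\mathcal X$ and $q\ne0$.

(iii) By (8), only a deletion row can cut $\Psi(\mathcal A)$. Deletion row $j$ holds on $\Psi(\mathcal A)$ if $j\notin\mathcal A$, and otherwise it is violated by $w_j\in\Psi(\mathcal A)$. ∎

### C. The violation probability

**Theorem 1.** Consider a game as in (6). Let $1\le s\le K$, $\epsilon\in[0,1)$ and $0<p\le(1-\epsilon)^{K/s}$. Then

$$\sup\ \mathbb P^K\{s_K=s,\ V_K>\epsilon\}\ \ge\ \binom Ksp^s(1-p)^{K-s}, \tag{9}$$

where the supremum is over finitely supported uncertainty models. Consequently, if $s<K$ and $\beta<1/\sqrt{8s}$, every $\beta$-certificate for $V_K$ satisfies

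$$\binom Ks(1-\varepsilon(s))^K\le e^s\beta. \tag{10}$$

*Proof.* By continuity we may assume $p<(1-\epsilon)^{K/s}$. Define $\pi$ by $(1-\pi)^K=p$. Let $\mathcal C_\delta$ consist of one uniformly chosen spike. Independently, let each spike belong to $\mathcal D_\delta$ with probability $\pi$, independently of the others.

With probability at least $1-K^2/\nu$, the $K$ created spikes are distinct. Given this, each escapes deletion with probability $p$, independently of the others.

Suppose exactly $s$ of them escape. By Lemma 2(i) and (ii), their $s$ creators form a support subsample, and every support subsample contains these creators. Hence $s_K=s$. By Lemma 2(iii),
$$V_K=1-(1-\pi)^s=1-p^{s/K}>\epsilon.$$
Letting $\nu\to\infty$ proves (9).

For (10), assume $\varepsilon(s)<1$ and take $p=\min\{s/K,(1-\varepsilon(s))^{K/s}\}$. At $p=s/K$, the right side of (9) is at least $1/\sqrt{8s}$ [14, Lemma 17.5.1], which exceeds $\beta$. Therefore $p=(1-\varepsilon(s))^{K/s}<s/K$. Since $(1-p)^{K-s}\ge(1-s/K)^{K-s}\ge e^{-s}$, inequality (9) yields (10). ∎

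For fixed $s\ge1$ and $\beta<1/\sqrt{8s}$, both (1) and (10) give $(1+o(1))s\ln K/K$. The leading constant in (1) is thus optimal.

The proof above uses many rows. A logarithm already appears with few.

**Proposition 2.** For a game as in (6), there are finitely supported uncertainty models, one for each large $K$, with $m\le3\log_2K$, such that $\mathbb P^K\{s_K=1\}\to1$ and $KV_K/\ln K\to1/2$ in probability.

*Proof.* Take $\nu=\lfloor\log_2(K/\ln K)\rfloor$. Let $\mathcal C_\delta$ be a uniformly random subset of $[\nu]$, and draw $\mathcal D_\delta$ as before with $(1-\pi)^K=1/2$.

The set $\mathcal A$ of spikes deleted by no sample is then uniformly random and independent of the creation sets. Some sample has $\mathcal C_\delta=\mathcal A$, except with probability $(1-2^{-\nu})^K\le1/K$. In that case this sample alone reproduces $\Omega_K=\Psi(\mathcal A)$, so $s_K=1$ and $V_K=1-2^{-|\mathcal A|/K}$. Finally, $|\mathcal A|/\nu\to1/2$ in probability. ∎

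### D. The enlargement probability

The bound (4) decays exponentially in $K\epsilon$, whereas (5) decays only like $1/(K\epsilon)$. The slower decay is unavoidable. We show this with a checksum that the observed samples happen to pass, but that fails when a typical new active sample replaces any one of them.

**Theorem 2.** Consider a game as in (6). For every $K\ge1$ and $\epsilon\in(0,1/4]$, there is a finitely supported uncertainty model with

$$\mathbb P^K\{s_K=1,\ V_K=0,\ E_K>\epsilon\}\ \ge\ \frac1{16K\epsilon+6}. \tag{11}$$

Consequently, every $\beta$-certificate for $E_K$ satisfies

$$\varepsilon(1)\ge\min\Big\{\frac14,\ \frac{1/\beta-6}{16K}\Big\}.$$

*Proof.* *The model.* Put $\Lambda=\lceil8K\epsilon\rceil+2$ and $\Delta=[L]\times(\mathbb Z_\Lambda\cup\{*\})$, with $L$ to be chosen. The first component of $\delta$ is a uniform label. Independently, the second is $*$ with probability $1-2\epsilon$, and is otherwise uniform on the cyclic group $\mathbb Z_\Lambda$.

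In the first case, call $\delta$ *inert* and put $\chi(\delta)=0$. In the second, call it *active* and let $\chi(\delta)$ be its second component. A subset of $\Delta$ is *balanced* if it has exactly $K$ elements and their values of $\chi$ sum to zero.

Introduce a spike for each pair $(\eta,R)$ such that $\eta$ is active, $\eta\in R\subseteq\Delta$, and no balanced subset of $R$ contains $\eta$. Add unused spikes if needed to have $\nu\ge3$. The spike $(\eta,R)$ is created by $\eta$ alone, and is deleted by exactly the elements outside $R$. Thus, if $R_0$ is the set of sampled values, this spike survives exactly when $\eta\in R_0\subseteq R$.

*The event.* Consider the event that the $K$ labels are distinct, fewer than $4K\epsilon$ samples are active, and $\sum_k\chi(\delta^{(k)})=0$.

By Markov's inequality, the second condition has probability at least $1/2$. Given the labels and the set of active indices, the sum is uniform if that set is nonempty, and zero otherwise. The event therefore has probability at least $(1-K^2/L)/(2\Lambda)$. Since $2\Lambda<16K\epsilon+6$, this exceeds the right side of (11) for large $L$.

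*The equilibria on this event.* The set $R_0$ is balanced, so no spike survives and $\Omega_K=\Psi(\emptyset)$. Since $4K\epsilon\le K$, some sample is inert, and it alone reproduces $\Psi(\emptyset)$. By Lemma 2, $s_K=1$ and $V_K=0$.

The samples exhibit fewer than $4K\epsilon+1\le\Lambda/2$ values of $\chi$. Hence, with probability greater than $\epsilon$, a new sample $\delta$ is active and has an unseen value of $\chi$.

For such a $\delta$, each $K$-element subset of $R_0\cup\{\delta\}$ containing $\delta$ omits one sample $\delta^{(k)}$, and has sum $\chi(\delta)-\chi(\delta^{(k)})\ne0$. So $(\delta,R_0\cup\{\delta\})$ is a spike, and it survives in $\mathcal K+\delta$. By Lemma 2, $\Omega_K\subsetneq\Omega(\mathcal K+\delta)$. Thus $E_K>\epsilon$, which proves (11).

Finally, a $\beta$-certificate with $\varepsilon(1)<1/4$ must have $\beta\ge1/(16K\epsilon+6)$ for all $\epsilon\in(\varepsilon(1),1/4]$. Letting $\epsilon\downarrow\varepsilon(1)$ gives the last claim. ∎

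By (5), there is a $\beta$-certificate for $E_K$ with $\varepsilon(1)\le6(n+1)/(\beta K)$. The order in Theorem 2 is therefore optimal for fixed $n$ and $\beta\le1/12$. A tail of order $1/K$ also appears in [10, Th. 4], where only the *expected* complexity is bounded. Here the observed complexity equals one.

**Remark 1.** These instances are not nested. By (8), sampled rows hold with equality on the entire equilibrium set, which is the kind of degeneracy that [1, Assumption 2] is meant to exclude.

The other hypothesis of [1], that $\Omega_K\cap\mathcal X_\delta\ne\emptyset$ for all $K\ge0$ and all $\delta$, does not help on its own. Indeed, if $\iota\ge3$, choose an isotropic space $\mathcal U\oplus\mathbb Rz$ on which $M$ is injective, scale $z$ so that $-z\in\mathcal X$, and put $q=Mz$. Then (6) holds. Since $F(-z)=0$ and $-z\in\mathcal H(0)$, the point $-z$ lies in $\Omega_0$ and in every $\Psi(\mathcal A)$, hence in every $\mathcal X_\delta$.

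## IV. Certificates for games of index at most one

For $\iota=0$, Lemma 1 shows that a sample satisfied by all equilibria leaves their set unchanged, so the bounds of [9] apply. This fails for $\iota=1$. For example, let $M=\begin{bmatrix}1&0\\2&1\end{bmatrix}$, $q=0$ and $\mathcal X=[-1,1]^2$. Then $\Omega_0=\{0\}$, and the row $x_1+x_2\ge0$ enlarges this set to the segment from $0$ to $(1,-1)$.

Our substitute for stability is that such enlargements can be undone with at most two samples.

**Lemma 3.** Let $\iota\le1$ and $\Omega_K\ne\emptyset$. Let $I\subseteq\mathcal K$ contain a support subsample $T$, and put $\mathcal P=\Omega(I)$. Then at least one of the following holds.

1. $\Omega_K=\mathcal P\cap\mathcal X_{\delta^{(k)}}\cap\mathcal X_{\delta^{(l)}}$ for some $k,l\in\mathcal K$.
2. $F(\mathcal P)$ is a nondegenerate segment, and $\Omega_K$ is the preimage in $\mathcal P$ of one of its endpoints.

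*Proof.* Applying (2) to $T\subseteq I$ and to $I\subseteq\mathcal K$ gives $\Omega_K=\mathcal P\cap\mathcal X_{\mathcal K}$.

Suppose $x\in\mathcal P$ and $F(x)=F(\bar x)$ for some $\bar x\in\Omega_K$. Lemma 1(i) for $I$ gives $x\in\mathcal H(\bar x)$, and the same lemma for $T$ then gives $x\in\Omega(T)=\Omega_K$. Thus $\Omega_K$ is the preimage of $F(\Omega_K)$ in $\mathcal P$.

By Lemma 1(ii), $F(\mathcal P)$ is a point or a segment. In the first case $\Omega_K=\mathcal P$, and (i) holds. In the second, let $\phi(x)$ be the component of $F(x)$ along the segment. Then

$$\phi(\mathcal P)=[\alpha,\alpha'],\qquad\Omega_K=\{x\in\mathcal P\mid a\le\phi(x)\le a'\},$$

for some $[a,a']\subseteq[\alpha,\alpha']$. If $a'=\alpha$ or $a=\alpha'$, then (ii) holds, so assume neither.

We find $k$ such that $\phi\le a'$ on $\mathcal P\cap\mathcal X_{\delta^{(k)}}$. If $a'=\alpha'$, any $k$ works. Otherwise, choose $z$ in the relative interior of $\mathcal P$ with $\phi(z)=a'$, and $x^+\in\mathcal P$ with $\phi(x^+)=\alpha'$.

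The point $z$ satisfies all sampled rows, while every point of $(z,x^+]$ violates one. As there are finitely many rows, some row $g(x)\le0$, of some sample $k$, has $g(z)=0<g(x^+)$.

The slice $\mathcal P\cap\{\phi=a'\}$ lies in $\Omega_K$, so $g\le0$ on it. This slice is a neighbourhood of $z$ in $\operatorname{aff}\mathcal P\cap\{\phi=a'\}$, so $g$ vanishes on that affine set. Hence $g$ is a positive multiple of $\phi-a'$ on $\operatorname{aff}\mathcal P$, as required.

The same argument gives $l$ for the inequality $\phi\ge a$, and (i) follows. ∎

We combine this lemma with a random version of the sample-splitting argument of [6].

**Theorem 3.** Let $\iota\le1$. For every $q$, every $\mathcal X$, every uncertainty model, $0\le s\le K$ and $\epsilon\in(0,1)$,

$$\mathbb P^K\{s_K\le s,\ V_K>\epsilon\}\le12\cdot2^s\,e^{-K\epsilon/4}, \tag{12}$$

$$\mathbb P^K\{s_K\le s,\ E_K>\epsilon\}\le180\exp\Big(\frac s{3n}-\frac{K\epsilon}{16n}\Big). \tag{13}$$

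*Proof.* Both events imply $\Omega_K\ne\emptyset$. Let $T$ denote a smallest support subsample.

*Step 1: a random split.* Fix $\theta\in(0,1)$. Independently of the samples and of one another, assign the indices to $I$, $J$ or $O$, with probabilities $\theta$, $(1-\theta)/2$ and $(1-\theta)/2$.

Form three candidates for $\Omega_K$. The first is $\Omega(I)\cap\mathcal X_J$. The other two are the preimages in $\Omega(I)$ of the endpoints of $F(\Omega(I))$ if this is a nondegenerate segment, and copies of the first otherwise. For a fixed multisample and a given $I\supseteq T$, Lemma 3 shows that some candidate equals $\Omega_K$ with probability at least $1/4$. Indeed, it suffices that $k,l\in I\cup J$.

Suppose each candidate is assigned a test set in $\Delta$, using only the samples in $I$ and $J$. Say that the split *succeeds at level* $\eta$ if some test set has probability above $\eta$ and contains no sample from $O$. By independence,

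$$\Pr\{\text{success}\}\le3\,\mathbb E(1-\eta)^{|O|}\le3e^{-(1-\theta)K\eta/2}. \tag{14}$$

*Step 2: violation.* To a candidate $\hat\Omega$ assign the test set $\{\delta\mid\hat\Omega\not\subseteq\mathcal X_\delta\}$. For every multisample in the event of (12), the split succeeds at level $\epsilon$ with probability at least $\theta^s/4$. Taking $\theta=1/2$ in (14) proves (12).

*Step 3: a planar reduction.* Fix a multisample in the event of (13). Let $\bar x$ be the least-norm point of $\Omega_K$, and let $\Sigma=F(\Omega_K)$. For collections $S$ with $\bar x\in\mathcal X_S$, put

$$\mathcal G(S)=F(\mathcal X_S\cap\mathcal H(\bar x)),\qquad\mathcal B(S)=-\mathcal N_{\mathcal X_S}(\bar x).$$

The first set decreases with $S$ and the second increases. By Lemma 1, $\mathcal G(\mathcal K)\cap\mathcal B(\mathcal K)=\Sigma$ is a segment $[y_0,y_1]$, possibly a point. All the sets $\mathcal G(S)$ lie in the affine space $F(\mathcal H(\bar x))$, of dimension at most two.

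We claim that some $T'\subseteq\mathcal K$ with $|T'|\le6n$ satisfies

$$\mathcal G(T')\cap\mathcal B(\mathcal K)=\Sigma. \tag{15}$$

Within that affine space, each of the two cones $y_i+\operatorname{cone}(\mathcal G(\mathcal K)-y_i)$ is defined by at most three linear inequalities. Composed with $F$, each inequality is valid on the nonempty polytope $\mathcal X_{\mathcal K}\cap\mathcal H(\bar x)$. By linear programming duality, it follows from the constraints defining $\mathcal X\cap\mathcal H(\bar x)$ and at most $n$ sampled rows. Let $T'$ collect the samples involved, so that $\mathcal G(T')$ lies in both cones.

Suppose $y\in\mathcal G(T')\cap\mathcal B(\mathcal K)$ and $y\notin\Sigma$. For some $i$, the segment $(y_i,y]$ misses $\Sigma$. Its points near $y_i$ lie in $\mathcal G(\mathcal K)$ by the choice of $T'$, and in $\mathcal B(\mathcal K)$ by convexity. This contradiction proves (15).

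*Step 4: enlargement.* Define

$$\Gamma(I)=\{\delta\mid\bar x\in\mathcal X_\delta,\ \ \mathcal G(I)\cap\mathcal B(I+\delta)\not\subseteq\Sigma\}.$$

This set is determined by $\Omega_K$ and the samples in $I$. Assign to each nonempty candidate the test set obtained by putting the candidate in place of $\Omega_K$, and to an empty candidate the empty set. If $T'\subseteq I$, then (15) shows that $\Gamma(I)$ contains none of the $K$ samples.

Now let $\delta$ enlarge $\Omega_K$, and take $x\in\Omega(\mathcal K+\delta)\setminus\Omega_K$. Lemma 1(i), applied to $\mathcal K+\delta$ and to $\mathcal K$, gives

$$F(x)\in\mathcal G(\mathcal K)\cap\mathcal B(\mathcal K+\delta),\qquad F(x)\notin\mathcal B(\mathcal K)\supseteq\Sigma.$$

By Lemma 1(iii), $F(x)\in\mathcal B(T_\delta+\delta)$ for some $T_\delta\subseteq\mathcal K$ with $|T_\delta|\le n$. Hence $\delta\in\Gamma(I)$ whenever $T_\delta\subseteq I$.

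Take $\theta=1-1/(4n)$, and condition on $T\cup T'\subseteq I$, which has probability at least $\theta^{s+6n}$. Each enlarging $\delta$ then lies in $\Gamma(I)$ with probability at least $\theta^n\ge3/4$. The mass of enlarging samples missed by $\Gamma(I)$ thus has mean at most $E_K/4$. By Markov's inequality, $\mathbb P(\Gamma(I))\ge E_K/2>\epsilon/2$ with probability at least $1/2$.

Together with Step 1, the split succeeds at level $\epsilon/2$ with probability at least $\theta^{s+6n}/8$. By (14), the probability in (13) is at most
$$24\,\theta^{-(s+6n)}e^{-K\epsilon/(16n)}.$$
The bounds $\theta^{-1}\le e^{1/(3n)}$ and $24e^2<180$ complete the proof. ∎

A union bound over $s$ gives the following $\beta$-certificates for $V_K$ and $E_K$, respectively:

$$\frac4K\Big(s\ln2+\ln\frac{12}{\beta_s}\Big),\qquad\frac{16}K\Big(\frac s3+n\ln\frac{180}{\beta_s}\Big). \tag{16}$$

**Corollary 1.** Let $n\ge5$ and $M+M^\top\succeq0$. The following are equivalent.

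1. $\iota\le1$.
2. For every game with matrix $M$, there is a constant $c$ such that $\min\{1,c(s+\ln(2/\beta))/K\}$ is a $\beta$-certificate for $V_K$, for all $K$ and $\beta\in(0,1)$.
3. The same statement holds for $E_K$.

*Proof.* By (16), (i) implies (ii) and (iii). If $\iota\ge2$, take a game as in (6). Then (10), with $s=1$, $\beta=1/4$ and $K\to\infty$, contradicts (ii). Theorem 2, with $\beta$ small and then $K$ large, contradicts (iii). ∎

When agents interact only through their average, the index is bounded by the dimension of that average.

**Corollary 2.** Suppose $n_i=d$ for all $i$, and $C_{i,j}=C_i=C_i^\top$ for all $j\ne i$. Then $\iota\le d$. In particular, Theorem 3 applies when $d=1$, for any number of agents.

*Proof.* The $(i,j)$ block of $M-M^\top$ is $(C_i-C_j)/N$, so this matrix has rank at most $2d$. An isotropic subspace $\mathcal W$ is also isotropic for the alternating form given by $M-M^\top$, and $2Mw=(M-M^\top)w$ on $\mathcal W$. Hence $\dim M\mathcal W\le\frac12\operatorname{rank}(M-M^\top)\le d$. ∎

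## V. An explicit example

The last conclusion of Corollary 2 fails for $d=2$. Take three agents with $\mathcal X_i=[-1,1]^2$, a nonzero vector $a\in\mathbb R^2$, and

$$J_1=\tfrac12\|x_1\|^2+a^\top x_1,\quad J_2=\|x_2\|^2+2(x_1+x_3)^\top x_2,\quad J_3=\tfrac12\|x_3\|^2-a^\top x_3 .$$

Here $x^\top Mx=\|x_1+x_2\|^2+\|x_2+x_3\|^2$, so the game is monotone. The matrix $M$ maps $(u,-u,u)$ to $(u,2u,u)$. Hence $\mathcal U=\{(u,-u,u)\mid u\in\mathbb R^2\}$ is isotropic, $\iota=2$, and $q=(a,0,-a)$ satisfies (6).

For $K=10^4$, $s=2$ and $\beta=10^{-6}$, the formulas for the violation level give the following values.

| Quantity | Value |
|---|---|
| Certificate (1) with $\beta_s=\beta/K$, the split used in [1, §V] | $4.07\times10^{-3}$ |
| Certificate (1) with $\beta_s=\beta/((s+1)(s+2))$ | $3.40\times10^{-3}$ |
| Lower bound on every certificate, from (9) | $3.14\times10^{-3}$ |
| Certificate of [8] for stable rules | $2.24\times10^{-3}$ |

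The last value is not valid for this game. By (9), it can be exceeded with probability above $7\times10^{-3}$, against a nominal $10^{-6}$.

The effect on enlargement is much larger. For the same $\beta$ and any $K\le2\times10^5$, Theorem 2 excludes every certificate for $E_K$ with $\varepsilon(1)<1/4$.

## VI. Conclusion and Outlook

Without nestedness, and in dimension at least five, the creation index determines what a smallest support subsample can certify. For index at most one, the rates known for stable rules survive, with a dimension-dependent constant for enlargement. From index two on, there are games in which samples create and delete equilibria in arbitrary patterns. The certificate of [1] is then optimal to first order, and certifying that the equilibrium set will not change requires a sample size of order $1/\beta$.

The model in Theorem 2 has a very large number of rows, and we have not determined how the optimal certificates depend on $m$. We also do not know whether the factor $n$ in (16) is necessary.
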